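# Unchase in Polynomial Time for Fixed Sets of Guarded, Sticky and Warded Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether integrity constraints can be removed from conjunctive-query containment by transforming each query on its own. An *unchase* for a set $\Sigma$ of dependencies is a polynomial-time map $u$ such that $Q_1$ is contained in $Q_2$ under $\Sigma$ exactly when $u(Q_1)$ is contained in $u(Q_2)$ with no constraints. We prove that an unchase, with output over an auxiliary schema, exists for every fixed set of frontier-guarded, sticky, weakly sticky or warded tuple-generating dependencies (constant-free, with one atom in the conclusion), even when the chase is infinite. The output has cubic size for frontier-guarded sets, which include all sets of inclusion dependencies, and for functional dependencies with unary inclusion dependencies. These results hold on finite databases, except that for weakly sticky and warded sets we take containment over all instances. We also show when the auxiliary schema is needed. For frontier-guarded $\Sigma$, on a schema with two ternary relations that $\Sigma$ does not mention, $u(Q)$ can always be chosen equivalent to $Q$ under $\Sigma$ if and only if the core chase terminates on every finite instance.

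## 1 Introduction

Many database tasks come down to comparing queries. An optimizer must know whether a rewriting in terms of views is equivalent to the user's query, and a view-selection algorithm must know whether one candidate view contains another. For conjunctive queries, the comparison is a search for a containment mapping between two finite objects [CM77]. When the database satisfies dependencies, the standard method is to *chase* each query and compare the results. This treats each query once, without knowing what it will be compared with. But the result can be infinite, already for a single inclusion dependency.

In their study of database reformulation, Chirkova and Genesereth [CG05] proposed a finite replacement for the chase, called *unchase*. Its purpose is to reduce equivalence and containment under dependencies, including cyclic ones, to the same problems without dependencies. Their procedure deletes subgoals that the chase would restore. It does not achieve this purpose, and the obvious alternatives fail too.

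**Example 1.1.** Under the dependency $p(X)\to s(X)$, the queries

$$q(X) \text{ :- } p(X) \qquad\text{and}\qquad q(X) \text{ :- } p(X),\,s(Y)$$

are equivalent. No unchase step of [CG05] applies to either, and they are not equivalent without the dependency. So Theorem 4.1 of [CG05] fails as stated.

Now take the cyclic dependency $p(X,Y)\to\exists Z\,p(Y,Z)$. The chase of $q(X)\text{ :- }p(X,Y)$ is an infinite path. Cutting the path loses the containments in longer path queries. Closing it into a cycle creates false containments in cyclic queries. A finite substitute for this chase must give the right answer against queries of every size. □

We ask whether such a substitute exists and can be computed efficiently. It can, if the substitute may use new relation names. Our results are the following, where $\Sigma$ is fixed unless stated otherwise.

- We give an unchase of cubic size for every set of frontier-guarded dependencies, and hence for arbitrary inclusion dependencies. It extends to functional dependencies with unary inclusion dependencies, and to one key per relation with foreign keys. These results hold on finite databases (Section 3).
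- We introduce *hereditary* dependencies, give an unchase for them, and reduce sticky, weakly sticky and warded sets to them. For the last two classes, containment is over all instances. For inclusion dependencies of bounded arity, the time is polynomial in $\Sigma$ as well (Section 4).
- We classify the frontier-guarded sets for which the output can be an equivalent query over the original schema, assuming two unconstrained ternary relations. This is possible exactly when the core chase always terminates. Otherwise even a normal form for equivalence is NP-hard to compute (Section 5).

Unlike the procedure of [CG05], ours increases the size of the query. Section 5 shows that an equivalent normal form that never increases the size is NP-hard to compute, already for the first dependency of Example 1.1.

The main idea is to store descriptions of short tuples of chase elements instead of the elements themselves. With the right notion of description, there are only polynomially many, and locally consistent descriptions can be assembled into a real derivation. In addition, a containment carries the descriptions for one query to descriptions for the other. This lets the same object serve on both sides of a containment test.

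Section 2 gives the definitions, Sections 3 to 5 prove the results, and Section 6 lists open questions.

### Related work

Johnson and Klug [JK84] decide containment under inclusion dependencies by chasing one query to a depth that depends on the other. The classes we treat come from [BMRT11, CGP10, GP15].

The closest results are the *combined rewritings* of ontological query answering [KLT+10, GS12, GMP14, GMP23]. They apply one transformation to the data and a different one to the query, and the latter produces a first-order formula or a nonrecursive program. An unchase must apply the *same* transformation to both sides and produce a single conjunctive query. It is thus an embedding of one containment order into another. In the terminology of [FG11], it gives a kernel reduction between the two equivalence problems, which NP-completeness alone does not provide. Every countable partial order embeds into the homomorphism order of finite graphs (see [HN05]), but that theorem gives no polynomial bounds. We know of no earlier correct polynomial-time unchase for the class of inclusion dependencies.

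We borrow two ideas. Assembling a structure from the types of its short tuples follows Bodirsky and Mottet [BM18, Theorem 3.1], who reduce infinite-domain constraint satisfaction to finite domains; their instance and template are transformed differently. Section 3.2 adapts the known linearization of guarded dependencies [GMP14, AB22].

## 2 Preliminaries

### 2.1 Basic definitions

An *instance* is a possibly infinite set of atoms over a finite schema. Atoms of arity zero are allowed, and $\mathrm{dom}(I)$ is the set of elements of $I$. A *query* is a safe conjunctive query under set semantics, possibly with constants. We treat the body of $Q$ as an instance, also written $Q$, and write $|Q|$ for its number of subgoals.

For $M\supseteq Q_1$, we say that $Q_2$ *maps to* $M$ if some homomorphism from $Q_2$ to $M$ fixes the constants and sends the head of $Q_2$ to the head of $Q_1$. The containment $Q_1\sqsubseteq Q_2$ holds iff $Q_2$ maps to $Q_1$ [CM77].

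### 2.2 Dependencies and chase

A *tuple-generating dependency* (tgd) is a constant-free sentence $\varphi\to\exists\bar z\,\psi$. Its *premise* $\varphi$ and *conclusion* $\psi$ are conjunctions of atoms, and every universal variable occurs in $\varphi$. The *frontier* consists of the variables common to $\varphi$ and $\psi$. The tgd is *full* if $\bar z$ is empty. Sets of dependencies are finite. As in [CG05], conclusions are single atoms, except in the hereditary sets of Section 4.

A *chase step* takes a match of a premise and adds the corresponding conclusion, with fresh *nulls* for $\bar z$. A *derivation* is any finite sequence of steps; repetitions are allowed. The instance $\mathrm{chase}_\Sigma(I)$ is the limit of a fair sequence that fires each tgd exactly once for each tuple of frontier values on which its premise has a match. Its *stages* are the results of the finite prefixes of this sequence.

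Every homomorphism from $I$ to a model of $\Sigma$ extends along chase steps. Write $\sqsubseteq_\Sigma$ and $\equiv_\Sigma$ for containment and equivalence on all models of $\Sigma$. Then $Q_1\sqsubseteq_\Sigma Q_2$ iff $Q_2$ maps to $\mathrm{chase}_\Sigma(Q_1)$, iff $Q_2$ maps to the result of some derivation from $Q_1$.

A set of argument positions is *null-free* for $\Sigma$ if, in each tgd, every variable at such a position of the conclusion also occurs at such a position of the premise. No derivation puts a null there. Unions of null-free sets are null-free, and the positions in the largest one are *unaffected*. A variable of a tgd is *harmless* if it occurs at an unaffected premise position. All other variables, including the existential ones, are *harmful*.

For each premise position of a frontier variable, draw an edge to each conclusion position of that variable, and a *special* edge to each position of an existential variable of the same tgd. The *rank* of a position is the supremum of the number of special edges on paths that end in it [FKMP05].

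We use the following classes of sets of tgds.

- *Linear:* each premise is one atom. Inclusion dependencies (ids) are linear and repeat no variable within an atom.
- *Frontier-guarded:* in each tgd, some premise atom contains the frontier.
- *Sticky:* some positions can be declared *immortal* so that every variable that occurs twice in a premise, or at an immortal premise position, occurs at an immortal position of the conclusion. This is the formulation of [GM17].
- *Weakly sticky:* the same condition holds for the variables that occur at no premise position of finite rank.
- *Warded:* each tgd with a harmful frontier variable has a premise atom, its *ward*, that contains all such variables and shares only harmless variables with the other premise atoms.

For frontier-guarded sets [BtCS15] and sticky sets [GM17], $\sqsubseteq_\Sigma$ coincides with containment on the finite models of $\Sigma$.

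### 2.3 The unchase problem

**Definition 2.1 (Reduction, unchase).** A *reduction* from $\Sigma$ to $\Sigma'$ is a polynomial-time map $Q\mapsto Q'$, into queries over a fixed and possibly different schema, such that for all queries of the same arity

$$Q_1\sqsubseteq_\Sigma Q_2\iff Q_1'\sqsubseteq_{\Sigma'}Q_2'.$$

An *unchase* for $\Sigma$ is a reduction from $\Sigma$ to the empty set. □

Reductions compose. If $u$ is an unchase, then $Q_1\equiv_\Sigma Q_2$ iff the minimized versions of $u(Q_1)$ and $u(Q_2)$ are isomorphic. Also, containment in a *fixed* query is then decidable in polynomial time. Hence some weakly guarded sets have no unchase, since their data complexity is EXPTIME-hard [CGK13].

Two of our reductions reformulate the dependencies using views. For a finite set $\Phi$ of constant-free conjunctive views, let $\Phi(I)$ be the instance of all view answers on $I$.

**Lemma 2.1.** *Let $\Phi$ include each base relation, and let $\Sigma'$ hold in $\Phi(M)$ for every model $M$ of $\Sigma$. Suppose that from $Q$ we can compute in polynomial time a query $Q'$ with the same head such that*

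1. *$Q\subseteq Q'\subseteq\Phi(\mathrm{chase}_\Sigma(Q))$, and*
2. *each finite subset of $\Phi(\mathrm{chase}_\Sigma(Q))$ is contained in the result of a $\Sigma'$-derivation from $Q'$.*

*Then $Q\mapsto Q'$ is a reduction from $\Sigma$ to $\Sigma'$.*

*Proof.* Let $C_i=\mathrm{chase}_\Sigma(Q_i)$. A map of $Q_2$ to $C_1$ extends to $C_2$, so it sends $Q_2'$ to a finite subset of $\Phi(C_1)$. By (2), $Q_1'\sqsubseteq_{\Sigma'}Q_2'$.

Conversely, $\Phi(C_1)$ is a model of $\Sigma'$ containing $Q_1'$. So if $Q_1'\sqsubseteq_{\Sigma'}Q_2'$, then $Q_2'$ maps to $\Phi(C_1)$, and $Q_2$ maps to $C_1$. □

## 3 Unchase for Ids and Guarded Tgds

### 3.1 Linear tgds

Let $\Sigma$ be linear. A derivation from $Q$ forms a forest whose roots are the atoms of $Q$. Each step adds a node, labelled by the new atom, below a node matched by the premise. The node that introduces a null is its *birth node*, and the label of that node is its *birth atom*. We use two immediate facts.

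**(P)** If an element occurs in a node, it occurs in every node on the path from its birth node to that node. For an element of $Q$, the path starts at the root.

**(R)** Let $b'$ descend from $b$, and let $g$ send the atom of $b$ to an atom of another derivation. That derivation can be continued with the tgds on the path from $b$ to $b'$, and $g$ then extends so that it sends the atom of $b'$ to a derived atom. We call this *replaying* the path.

**Definition 3.1 (Profile).** Let $\bar t$ be a tuple of one, two or three elements of a derivation $D$ from $Q$. Its *profile* $\mathrm{pr}_D(\bar t)$ consists of $\bar t$, the birth atom of each null in $\bar t$, and the order in which these nulls were born. Nulls born at the same node are tied. A profile is taken up to renaming of all the nulls that occur in it. □

For $s:\{1,\dots,i\}\to\{1,\dots,j\}$, the profile $p$ of $(t_1,\dots,t_j)$ determines the profile $p\circ s$ of $(t_{s(1)},\dots,t_{s(i)})$.

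The elements of $u(Q)$ are the profiles that arise in derivations from $Q$. We identify the profile of a single element of $Q$ with that element; the other profiles are new variables. The head of $u(Q)$ is that of $Q$. Its subgoals are:

- $\mathit{sub}_s(p,\,p\circ s)$, for each profile $p$ of length $j$ and each $s$ as above with $i,j\le3$;
- $\hat R\big((\mathrm{pr}_D(t_i,t_j))_{1\le i,j\le r}\big)$, for each atom $R(t_1,\dots,t_r)$ in a derivation $D$ from $Q$.

The relation name $\mathit{sub}_s$ records $i$, $j$ and $s$.

**Theorem 3.1.** *For every linear $\Sigma$, the map $u$ is an unchase, and $|u(Q)|=O(|Q|^3)$.*

*Proof.* **Size and time.** Each subgoal of $u(Q)$ already arises in a derivation from at most three atoms of $Q$. Three given atoms yield a bounded number of subgoals, determined by the isomorphism type of those atoms. So $u(Q)$ has cubic size and can be computed from a fixed finite table.

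**Containment is preserved.** Let $h$ map $Q_2$ to the result of a derivation $K$ from $Q_1$. Take a derivation $D$ from $Q_2$ whose nulls do not occur in $K$, and extend $h$ by the identity on these nulls. Let $K*D$ be the derivation from $Q_1$ that performs $K$ and then the $h$-images of the steps of $D$, in order. Define

$$f(\mathrm{pr}_D(\bar t))=\mathrm{pr}_{K*D}(h(\bar t)).$$

This is well defined. The birth atom in $K*D$ of a null of $D$ is the $h$-image of its birth atom in $D$. The other entries of $h(\bar t)$ belong to the fixed derivation $K$, whose nulls precede, and differ from, those of $D$.

The formula gives $f(p\circ s)=f(p)\circ s$. Also, $h$ sends atoms of $D$ to atoms of $K*D$. So $f$ preserves both kinds of subgoals. It agrees with $h$ on the head and on constants, and hence $u(Q_1)\sqsubseteq u(Q_2)$.

**Containment is reflected.** Let $f$ map $u(Q_2)$ to $u(Q_1)$. For a tuple $\bar a$ of at most three elements of $Q_2$, let $p(\bar a)$ be the image of its profile. The $\mathit{sub}$ subgoals ensure that $p(\bar a)$ has the length of $\bar a$ and that

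$$p(\bar a\circ s)=p(\bar a)\circ s. \tag{1}$$

If $p(a)$ is an element of $Q_1$, put $h(a)=p(a)$. Otherwise call $a$ *anonymous*. Compare anonymous elements $a,b$ by the order of birth in $p(a,b)$. By (1) for triples, this is a total preorder. We call its classes *layers*.

For a layer $L$ and $v\in L$, let $\beta_L$ be the birth atom in $p(v)$, up to renaming of nulls. For $a\in\mathrm{dom}(Q_2)$, let $\mathrm{pos}_L(a)$ be the set of positions at which the second entry of $p(v,a)$ occurs in the birth atom of the first. By (1) for the triples $(v,v',a)$, neither depends on the choice of $v\in L$. If $a$ lies in a later layer, then $\mathrm{pos}_L(a)$ is empty.

We process the layers in order and build a derivation from $Q_1$. For each $L$ we derive an atom $\alpha_L$ and define $h$ on $L$ so that:

- (i) $\alpha_L$ is the image of $\beta_L$ under a map that fixes the elements of $Q_1$;
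- (ii) $\alpha_L[i]=h(a)$ whenever $i\in\mathrm{pos}_L(a)$.

Once (i) holds, (ii) is automatic for non-anonymous $a$, and (ii) can serve as the definition of $h(a)$ for $a\in L$. It remains to handle the set $A$ of elements $a$ in earlier layers with $\mathrm{pos}_L(a)\ne\emptyset$.

Fix $v\in L$. If $A$ is empty, append a fresh copy of a derivation realizing $p(v)$, and let $\alpha_L$ be the birth atom so obtained.

Otherwise choose $c\in A$ whose layer $L'$ is latest, and take a derivation realizing $p(v,c)$. By (P), the birth node for $v$ descends from the birth node for $c$. Replay this path from $\alpha_{L'}$, which is possible by (i) for $L'$, and let $\alpha_L$ be its last atom. Then (i) holds. Moreover, $\alpha_L[i]=\alpha_{L'}[j]$ whenever the two birth atoms in $p(v,c)$ have the same element at positions $i$ and $j$ respectively.

Let $a\in A$ and $i\in\mathrm{pos}_L(a)$. In a realization of $p(v,c,a)$, the birth nodes for $a$ and $c$ are both ancestors of the one for $v$, and the one for $a$ is no later than the one for $c$. By (P), the null for $a$ occurs in the birth atom for $c$, at some position $j$. By (1), $j\in\mathrm{pos}_{L'}(a)$, and the agreement of positions $i$ and $j$ is recorded in $p(v,c)$. Thus $\alpha_L[i]=\alpha_{L'}[j]=h(a)$, which proves (ii).

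Finally, let $R(\bar a)$ be a subgoal of $Q_2$. Since $f$ preserves $\hat R$, some derivation from $Q_1$ has an atom $R(\bar t)$ in which each pair $(t_i,t_j)$ has profile $p(a_i,a_j)$. If $\bar t$ has no nulls, then $\bar t=h(\bar a)$, and we append a copy of that derivation. Otherwise let $t_j$ be a latest null in $\bar t$, and let $L$ be the layer of $a_j$. By (P), each $t_i$ occurs in the birth atom of $t_j$, and its positions there form $\mathrm{pos}_L(a_i)$. Replay from $\alpha_L$ the path from this birth node to $R(\bar t)$. By (ii), this derives $R(h(\bar a))$.

So $h$ sends $Q_2$ into a derivation from $Q_1$. It agrees with $f$ on the head and on constants. Hence $Q_1\sqsubseteq_\Sigma Q_2$. □

### 3.2 Frontier-guarded tgds

Let $\Sigma$ be frontier-guarded and let $C=\mathrm{chase}_\Sigma(I)$. Let $r$ bound the arities, and let $\ell$ bound the number of variables in a premise. Call a constant-free conjunctive formula *small* if it has at most $\ell$ quantified variables. For a tuple $\bar b$ of at most $r$ distinct elements, let $\tau_{\bar b}(\bar x)$ be the conjunction of all small formulas true of $\bar b$ in $C$. Up to renaming, there are finitely many such conjunctions. Two elements are *adjacent* if they occur in a common atom.

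**Lemma 3.1.** *Let $W$ be a stage of $C$, and let $N$ be a connected component of $\mathrm{dom}(C)\setminus\mathrm{dom}(W)$.*

- *(a) The elements that an atom of $C$ has in $\mathrm{dom}(W)$, if any, lie in one atom of $W$.*
- *(b) The neighbors of $N$ in $\mathrm{dom}(W)$ are the frontier values of the step that creates the first nulls of $N$. If there are any, they lie in one atom of $W$.*
- *(c) Let $\bar b$ be a tuple of at most $r$ distinct elements of $W$ that includes these neighbors. Let $M$ be a model of $\Sigma$ in which $\tau_{\bar b}(\bar m)$ holds. Then $\bar b\mapsto\bar m$ extends to a map $g$ on $\bar b\cup N$ that preserves every small formula true in $C$ of a tuple over $\bar b\cup N$.*

*Proof.* The old elements of a new atom are frontier values, so they lie in one earlier atom. This gives (a) by induction. It also shows that no step merges two components or gives an existing component a new neighbor in $W$, which gives (b).

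For (c), we define $g$ along the chase. The invariant is that $g$ sends every atom produced so far that meets $N$ to an atom of $M$. Such atoms lie within $\bar b\cup N$.

The invariant lets us transfer matches. Let $\pi$ match a set of atoms into the current stage, sending at most $\ell$ variables outside $\bar b\cup N$. The atoms whose images meet $N$ are sent into $M$ by $g\pi$. The other atoms form a small formula true of $\bar b$, which therefore has witnesses over $\bar m$. Together these give a match in $M$ that agrees with $g\pi$ on all variables sent into $\bar b\cup N$.

When a step produces an atom that meets $N$, its frontier values lie in $\bar b\cup N$ and its new nulls lie in $N$. Transfer the match of its premise, and use $M\models\Sigma$ to define $g$ on the new nulls. This maintains the invariant. Transferring the matches of small formulas then proves (c). □

**Theorem 3.2.** *Every frontier-guarded $\Sigma$ has an unchase with $|u(Q)|=O(|Q|^3)$. It is correct both on finite databases and on all instances.*

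*Proof.* Let $\Phi$ consist of the conjunctions $\tau(\bar x)$ of small formulas in which $\bar x$ is empty or some conjunct is an unquantified atom containing all of $\bar x$. This set is finite up to equivalence and includes the base relations. Let $\Sigma'$ consist of all linear tgds over $\Phi$ that hold in $\Phi(M)$ for every model $M$ of $\Sigma$.

For $C=\mathrm{chase}_\Sigma(Q)$, let $Q'$ consist of the atoms of $\Phi(C)$ over $\mathrm{dom}(Q)$. By Lemma 3.1(a), $|Q'|=O(|Q|)$. Certain answers to a fixed conjunctive query under fixed frontier-guarded tgds are computable in polynomial time [BMRT11], and hence so is $Q'$.

We check condition (2) of Lemma 2.1. A *bag* is the empty set, the element set of an atom of $Q$, or the element set of an atom whose step creates nulls. By induction, the elements of each atom of a stage lie in a bag of that stage.

We derive the view atoms $\tau_{\bar b}(\bar b)$ for the bags $\bar b$ in order of creation. For the empty bag and the bags of $Q$, they are in $Q'$. Suppose a step creates a bag $\bar c$, and let $\bar b$ be an earlier bag containing its frontier values. Apply Lemma 3.1(b,c) to the stage just before this step. It shows that $\tau_{\bar b}(\bar b)\to\tau_{\bar c}(\bar c)$, with the elements read as variables and the new nulls quantified existentially, is in $\Sigma'$. This tgd derives the atom for $\bar c$.

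Any other atom of $\Phi(C)$ lies within a bag $\bar b$ and is logically implied by $\tau_{\bar b}(\bar b)$. So one more $\Sigma'$-step derives it.

Thus $\Sigma$ reduces to the linear set $\Sigma'$, and Theorem 3.1 applies. The finite case follows from [BtCS15]. □

### 3.3 Adding functional dependencies

Functional dependencies (fds) can make a query with constants unsatisfiable. In this subsection we therefore allow $u(Q)$ to be the query $\bot$, whose answer is always empty. A *foreign key* is an id whose right-hand attributes are the key of their relation.

**Theorem 3.3.** *Let $\Sigma$ consist of fds and unary ids, or of one key per relation and foreign keys. For containment on finite databases, $\Sigma$ has an unchase with $|u(Q)|=O(|Q|^3)$.*

*Proof.* We use the following published fact. There are sets $F$ of fds and $U$ of ids, true in all finite models of $\Sigma$, with this property: if a finite instance $I$ satisfies $F$, then every Boolean query with constants that holds in all finite models of $\Sigma$ containing $I$ holds in all models of $U$ containing $I$. In the first case, $F\cup U$ is the finite closure of $\Sigma$ [AB20, Theorem I.1 and the proof of Proposition III.1]. In the second, $F\cup U=\Sigma$ [Ros11, CLR03].

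Chase $Q$ with $F$. If this equates two constants, put $u(Q)=\bot$. Otherwise the result $Q^F$ satisfies $F$, is no larger than $Q$, and is equivalent to $Q$ on finite models of $\Sigma$. It is satisfiable on such a model, by the fact above applied to a query with a fresh constant. The same fact shows that, for two such queries, containment on finite models is equivalent to $Q_1^F\sqsubseteq_U Q_2^F$. Apply Theorem 3.1 to $U$ and $Q^F$. □

## 4 Unchase for Tgds with Joins

Under sticky tgds, a null can depend on several unrelated atoms, and derivations are no longer forests. We replace the forest structure by a different property: any nulls can be erased from a derivation without invalidating the rest.

### 4.1 Hereditary dependencies

To *delete* a variable from a tgd is to remove all atoms that contain it, leaving the other variables quantified as before.

**Definition 4.1 (Hereditary set).** A set $H$ of tgds, whose conclusions may have several atoms, is *hereditary* if deleting a harmful variable from a tgd in $H$ either empties its conclusion or gives a tgd in $H$. □

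Harmful variables stay harmful after a deletion, so the same holds for deleting any set of them.

**Example 4.1.** Let $p_1$, $p_2$ and $p_0$ be the projections of a binary relation $p$ on its first attribute, its second attribute and no attribute. The cyclic id of Example 1.1 can be written as

$$p(X,Y),\,p_1(X),\,p_2(Y),\,p_0\ \to\ \exists Z\ \ p(Y,Z),\,p_1(Y),\,p_2(Z),\,p_0.$$

All deletions from this tgd are still consequences of the id. For instance, deleting $X$ and $Y$ gives $p_0\to\exists Z\ p_2(Z),\,p_0$. □

Fix a hereditary set $H$. Let $w\ge1$ bound the number of variables in a conclusion, and write $\mathrm{cl}(J)$ for the closure of $J$ under the full tgds in $H$.

A *layered instance* over $I$ is a finite instance $J\supseteq I$ together with a totally preordered finite set $N$ of nulls, disjoint from $\mathrm{dom}(I)$. We require that $\mathrm{dom}(J)\subseteq\mathrm{dom}(I)\cup N$ and that every atom of $J\setminus I$ contains a null. A null need not occur in any atom. The classes of the preorder are *layers*. We use the following notation.

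- For $X\subseteq N$, $J|X$ consists of the atoms whose nulls all lie in $X$, with the induced preorder on $X$.
- For a layer $L$, $J_{<L}$ is the restriction to the nulls earlier than $L$.
- $J_L$ is the set of atoms whose latest nulls lie in $L$.

**Definition 4.2 (Extension).** A layered instance $J$ is an *extension* of $I$ if each layer $L$ with $J_L\ne\emptyset$ has a *witness*. A witness is a tgd $\sigma\in H$ with a map $g$ on its variables such that:

- $g$ sends the premise into $\mathrm{cl}(J_{<L})$;
- $g$ sends the existential variables injectively into $L$;
- $J_L$ is the image of the conclusion atoms that contain an existential variable. □

**Lemma 4.1.** *$Q_1\sqsubseteq_H Q_2$ iff $Q_2$ maps to $\mathrm{cl}(J)$ for some extension $J$ of $Q_1$.*

*Proof.* Given a derivation, make one layer for each step that creates nulls. The conclusion atoms without existential variables follow from the full tgd obtained by deleting those variables. So the result of the derivation lies in the closure of an extension.

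Conversely, apply the witnesses of $J$ in order, closing under the full tgds before each and at the end. This derives $\mathrm{cl}(J)$. □

**Lemma 4.2.** *If $J$ is an extension of $I$ and $X\subseteq N$, then $\mathrm{cl}(J|X)=\mathrm{cl}(J)|X$, and $J|X$ is an extension of $I$.*

*Proof.* No null occurs at an unaffected position of $\mathrm{cl}(J)$. So in any application of a tgd, the variables sent to nulls outside $X$ are harmful and may be deleted.

Suppose a full tgd derives an atom of $\mathrm{cl}(J)|X$. After this deletion it is still a full tgd of $H$, and it derives the same atom from earlier atoms of $\mathrm{cl}(J)|X$. By induction, $\mathrm{cl}(J)|X\subseteq\mathrm{cl}(J|X)$. The other inclusion is clear.

Now apply the same deletion to the witness of a layer $L$ for which $J_L|X\neq\emptyset$. The result is in $H$ and produces exactly $J_L|X$. Its premise is sent into $\mathrm{cl}(J_{<L})|X$, which equals $\mathrm{cl}(J_{<L}|X)$ by the first part applied to the extension $J_{<L}$. So it is a witness for $L\cap X$. □

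**Lemma 4.3.** *Let $J$ be a layered instance in which each atom has at most $w$ nulls. If $J|X$ is an extension whenever $|X|\le2w$, then $J$ is an extension.*

*Proof.* Suppose $J_L$ involves more than $w$ nulls. Choose atoms of $J_L$ one at a time until the set $X$ of their nulls has more than $w$ elements. Then $|X|\le2w$, and the layer $L\cap X$ of $J|X$ can have no witness, a contradiction.

So the set $X$ of all nulls in $J_L$ has at most $w$ elements. A witness for $L\cap X$ in $J|X$ is a witness for $L$ in $J$. □

### 4.2 The construction

Let $m$ be the larger of $2w$ and the maximum arity, and let $k=2m$. Let $J$ be an extension of $Q$, and let $\bar t$ be a tuple over $\mathrm{dom}(Q)\cup N$ of length between $1$ and $k$, with set of nulls $X$. The *type* $\mathrm{tp}_J(\bar t)$ is the pair $(J|X,\bar t)$, up to renaming of nulls. By Lemma 4.2, its first component is an extension. As with profiles, a type $p$ determines the types $p\circ s$.

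The elements of $u(Q)$ are these types. The type of a single element of $Q$ is identified with that element, and the head is that of $Q$. The subgoals are:

- $\mathit{sub}_s(p,\,p\circ s)$, for all lengths up to $k$;
- $\hat R(p)$, for each type $p=(J,\bar t)$ with $R(\bar t)\in\mathrm{cl}(J)$;
- the atoms of arity zero in $\mathrm{cl}(Q)$.

By Lemma 4.2 with $X=\emptyset$, the closures of all extensions of $Q$ have the same atoms of arity zero.

**Theorem 4.1.** *Every hereditary set $H$ has an unchase. If the arities and the number of variables per tgd are bounded, the running time is polynomial in $H$ and $Q$ together.*

*Proof.* **Time.** A type is specified by its tuple, a preorder on at most $k$ nulls, and, for each layer with atoms, a tgd and the values of at most $w$ variables. There are polynomially many specifications. Each can be tested by computing closures and matching premises, which takes polynomial time under either hypothesis.

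**Containment is preserved.** By Lemma 4.1, let $h$ map $Q_2$ to $\mathrm{cl}(K)$ for an extension $K$ of $Q_1$. Take an extension $J$ of $Q_2$ whose nulls are new to $K$, and extend $h$ by the identity on them. Put

$$K*J=K\cup h(J\setminus Q_2),$$

with the layers of $J$ placed after those of $K$.

Homomorphisms preserve applications of full tgds, so $h(\mathrm{cl}(J))\subseteq\mathrm{cl}(K*J)$. The same holds for each $J_{<L}$. Hence a witness $(\sigma,g)$ in $J$ gives a witness $(\sigma,hg)$ in $K*J$. The layers of $K$ are unchanged, because each added atom contains a null of $J$. Thus $K*J$ is an extension of $Q_1$. Define

$$f(\mathrm{tp}_J(\bar t))=\mathrm{tp}_{K*J}(h(\bar t)).$$

An added atom whose nulls lie in $h(\bar t)$ comes from an atom of $J$ whose nulls lie in $\bar t$. So the right side depends only on $\mathrm{tp}_J(\bar t)$.

The formula gives $f(p\circ s)=f(p)\circ s$. If $R(\bar t)\in\mathrm{cl}(J)$, then $R(h(\bar t))\in\mathrm{cl}(K*J)$. By Lemma 4.2, this atom is in the closure of the restriction to the nulls of $h(\bar t)$. So $f$ preserves $\hat R$, and the atoms of arity zero are preserved in the same way. Finally, $f$ agrees with $h$ on the head and on constants.

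**Containment is reflected.** Let $f$ map $u(Q_2)$ to $u(Q_1)$. For a tuple $\bar a$ of at most $k$ elements of $Q_2$, let $p(\bar a)$ be the image of its type. Equation (1) holds again.

If $p(a)$ is an element of $Q_1$, put $h(a)=p(a)$. On the remaining elements, let $a\sim b$ if the two entries of $p(a,b)$ are equal. By (1) for triples, $\sim$ is an equivalence relation, and the order in $p(a,b)$ induces a total preorder on its classes. We use these classes as nulls, and let $h(a)$ be the class of $a$.

Each $p(\bar a)$ now has a unique representative of the form $(J_{\bar a},h(\bar a))$. Let $J$ be the union of $Q_1$ and all $J_{\bar a}$ with $|\bar a|\le m$. For two such tuples, $J_{\bar a}$ and $J_{\bar b}$ are both restrictions of $J_{\bar a\bar b}$. So an atom of $J_{\bar b}$ whose nulls lie in $h(\bar a)$ belongs to $J_{\bar a}$. It follows that the restriction of $J$ to the nulls of $h(\bar a)$ is exactly $J_{\bar a}$. By Lemma 4.3, $J$ is an extension of $Q_1$.

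For a subgoal $R(\bar a)$ of $Q_2$ of positive arity, preservation of $\hat R$ gives $R(h(\bar a))\in\mathrm{cl}(J_{\bar a})\subseteq\mathrm{cl}(J)$. Subgoals of arity zero lie in $\mathrm{cl}(Q_1)$. Since $h$ agrees with $f$ on the head and on constants, Lemma 4.1 gives $Q_1\sqsubseteq_H Q_2$. □

### 4.3 Making dependencies hereditary

We now generalize Example 4.1.

**Lemma 4.4.** *A set $\Sigma$ reduces to a hereditary set in each of the following cases.*

- *(A) The condition in the definition of stickiness holds for the harmful variables.*
- *(B) In each premise, at most one atom contains harmful variables.*

*Proof.* In case (A), let $\Phi$ consist of the projections of base relations that keep all immortal positions.

In case (B), let $\Phi$ consist of all views that take one base relation, require some equalities among a set of its positions, and project that set away. In this case we also close $\Sigma$ under identification of universal variables. This preserves its meaning, its unaffected positions and condition (B).

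For $\sigma:\varphi\to\exists\bar z\,\psi$ in $\Sigma$, let $\sigma^\Phi$ be $\Phi(\varphi)\to\exists\bar z\,\Phi(\psi)$, where the variables are treated as elements. Let $H$ consist of all tgds with nonempty conclusion that are obtained from some $\sigma^\Phi$ by deleting a set $Z$ of variables harmful in $\sigma$. For every such $\sigma$ and $Z$ we claim:

> (∗) Each universal variable in $Z$ occurs in just one atom of $\varphi$. For each atom of $\varphi$, the remaining premise has a view atom that hides exactly the positions of the variables in $Z$ and enforces their repetitions.

In case (B) this is immediate. In case (A), some projection of $\psi$ survives, and it keeps all immortal positions. So no variable of $Z$ occurs at an immortal position of $\psi$. Each universal variable of $Z$ therefore occurs once in $\varphi$, at a position that is not immortal. This proves (∗).

By (∗), every remaining universal variable still occurs in the premise. Also by (∗), a variable harmless in $\sigma$ occurs in the premise at a view position inherited from an unaffected position. These view positions therefore form a null-free set for $H$. So a variable that is harmful in a tgd of $H$ was harmful in $\sigma$, and $H$ is hereditary.

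Next let $M\models\Sigma$, and take a match in $\Phi(M)$ of the premise of a tgd of $H$. By (∗), the hidden values can be chosen separately for each atom, which gives a match of $\varphi$ in $M$. Then $\sigma$ supplies an image of $\psi$, whose view atoms satisfy the remaining conclusion. So $\Phi(M)\models H$.

Finally, suppose a step with $\sigma$ adds an atom $\alpha$ to an instance $D$. In case (B) we may assume that its match is injective. In both cases, the same match applies $\sigma^\Phi$ to $\Phi(D)$ and yields $\Phi(D)\cup\Phi(\{\alpha\})=\Phi(D\cup\{\alpha\})$. So Lemma 2.1 applies with $Q'=\Phi(Q)$. □

### 4.4 Sticky, weakly sticky and warded tgds

For the remaining classes, we precompute the effect of the tgds that fire only polynomially often.

**Lemma 4.5.** *Let $\Sigma=\Sigma'\cup\Gamma$, where $\Sigma'$ has an unchase. Suppose that each frontier variable of a tgd in $\Gamma$ occurs in its premise at a position unaffected for $\Sigma'$. Suppose also that the tgds of $\Gamma$ fire polynomially often in $\mathrm{chase}_\Sigma(Q)$. Then $\Sigma$ has an unchase.*

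*Proof.* Start with $Q'=Q$. Look for an untreated pair of a tgd $\gamma\in\Gamma$ and a tuple $\bar t$ over $\mathrm{dom}(Q')$ such that the premise of $\gamma$ has a match in $\mathrm{chase}_{\Sigma'}(Q')$ with frontier values $\bar t$. Add the corresponding conclusion to $Q'$, with fresh variables, and repeat.

Each test is a containment in a fixed query under $\Sigma'$, so it takes polynomial time. By induction, $Q'$ is a subset of $\mathrm{chase}_\Sigma(Q)$ up to renaming of nulls, and each round corresponds to a different firing of $\Gamma$ there. So the loop ends after polynomially many rounds, and $Q'\equiv_\Sigma Q$.

At the end, $\mathrm{chase}_{\Sigma'}(Q')$ satisfies $\Gamma$, because the frontier values of any match lie in $\mathrm{dom}(Q')$. Hence $Q_1'\sqsubseteq_\Sigma Q_2'$ iff $Q_1'\sqsubseteq_{\Sigma'}Q_2'$. So $\Sigma$ reduces to $\Sigma'$. □

**Theorem 4.2.** *For containment on all instances, every sticky, weakly sticky or warded set has an unchase. For sticky sets it is also correct on finite databases. For ids of bounded arity it is computable in time polynomial in $\Sigma$ and $Q$ together.*

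*Proof.* **Sticky sets** satisfy (A), so Lemma 4.4 and Theorem 4.1 apply. The finite case follows from [GM17]. Ids satisfy (A) with no immortal positions. For bounded arity, $\Phi$ and $H$ can then be built in polynomial time, and each tgd has boundedly many variables.

**Weakly sticky sets.** Let $\Gamma$ consist of the tgds whose frontier variables occur in the premise only at positions of finite rank, and let $\Sigma'=\Sigma\setminus\Gamma$. A tgd with an existential variable at a position of finite rank is in $\Gamma$. If a frontier variable occurs at a conclusion position of finite rank, then all its premise positions have finite rank. So the positions of finite rank are null-free for $\Sigma'$, and $\Sigma'$ satisfies (A).

In $\mathrm{chase}_\Sigma(Q)$, a null at a position of finite rank $\rho$ was created by a firing whose frontier values occur at positions of rank less than $\rho$. By induction on $\rho$, as in [FKMP05], only polynomially many values occur at positions of finite rank. So $\Gamma$ fires polynomially often, and Lemma 4.5 applies.

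**Warded sets.** For $\sigma:\varphi\to\exists\bar z\,\psi$, let $\bar x$ list its harmless variables, and take a new relation $A_\sigma$. Replace $\sigma$ by the two tgds

$$\varphi\to A_\sigma(\bar x),\qquad\qquad \mathit{ward}\wedge A_\sigma(\bar x)\to\exists\bar z\,\psi,$$

omitting the ward if there is none. These imply $\sigma$. Conversely, a model of $\sigma$ satisfies both when $A_\sigma$ is interpreted as the projection of $\varphi$ on $\bar x$, because the ward shares only harmless variables with the rest of $\varphi$. So containment over the original schema is unchanged.

Let $\Gamma$ collect the tgds of the first kind and $\Sigma'$ those of the second. The originally unaffected positions, together with all positions of the $A_\sigma$, are null-free for $\Sigma'\cup\Gamma$. Hence $\Sigma'$ satisfies (B), and $\Gamma$ meets the frontier condition of Lemma 4.5 and fires only on tuples over $\mathrm{dom}(Q)$. So Lemma 4.5 applies. □

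## 5 Unchase Without New Relations

The procedure of [CG05] returns an equivalent query over the original schema. We now determine when this is possible.

A *normal form* for $\Sigma$ is a map $u$ on queries over the original schema such that $u(Q)\equiv_\Sigma Q$, and $Q_1\equiv_\Sigma Q_2$ implies $u(Q_1)\equiv u(Q_2)$. It is *monotone* if $Q_1\sqsubseteq_\Sigma Q_2$ implies $u(Q_1)\sqsubseteq u(Q_2)$. The converse implications hold automatically.

Call $\Sigma$ *terminating* if, for each finite $I$, there is a homomorphism from $\mathrm{chase}_\Sigma(I)$ to a finite subset of itself that fixes $\mathrm{dom}(I)$. Equivalently, the core chase terminates on all finite instances [DNR08].

**Theorem 5.1.** *Let $\Sigma$ be frontier-guarded, over a schema with two ternary relations that do not occur in $\Sigma$.*

1. *If $\Sigma$ is terminating, it has a monotone normal form of linear size, computable in polynomial time.*
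2. *Otherwise it has no monotone normal form, computable or not, and every normal form is NP-hard to compute.*

*Proof.* Let $\mathrm{sat}(Q)$ be the set of atoms of $\mathrm{chase}_\Sigma(Q)$ over $\mathrm{dom}(Q)$. As in Theorem 3.2, it has linear size and is computable in polynomial time. A homomorphism from $Q$ to $Q'$ also sends $\mathrm{sat}(Q)$ to $\mathrm{sat}(Q')$.

**Part 1.** For each of the finitely many views $\tau$ in the proof of Theorem 3.2, fix a finite subset $F_\tau$ of $\mathrm{chase}_\Sigma(\tau)$ as in the definition of termination. Let $C=\mathrm{chase}_\Sigma(Q)$. Form $u(Q)$ from $\mathrm{sat}(Q)$ by attaching a fresh copy of $F_{\tau_{\bar b}}$ at each bag $\bar b$ of $Q$, including the empty bag.

Since $C$ is a model of $\Sigma$ satisfying each $\tau_{\bar b}(\bar b)$, there is a homomorphism from $u(Q)$ to $C$ that fixes $\mathrm{dom}(Q)$. Conversely, Lemma 3.1(b,c) sends the atoms meeting each component of nulls of $C$ into some $\mathrm{chase}_\Sigma(\tau_{\bar b})$, and from there into the copy of $F_{\tau_{\bar b}}$. So $u(Q)$ and $C$ have homomorphisms to each other that fix $\mathrm{dom}(Q)$. This proves part 1.

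**Part 2.** Let $u$ be a normal form, and call the two extra relations $\mathit{edge}$ and $\mathit{mark}$. We first find a piece $W$ of a chase that $u$ leaves out. We then build queries all of whose equivalents must include it.

*The missing piece.* Let $C$ be the chase of an instance witnessing nontermination. We may assume that it has no $\mathit{edge}$ or $\mathit{mark}$ atoms, since these play no part in the chase. Let $I$ be a stage after which no tgd with empty frontier fires. In every later stage, each element is connected to an element of $I$. No homomorphism from $C$ to a finite subset of $C$ fixes $\mathrm{dom}(I)$.

Treat all elements as variables, and let $\bar a$ list $\mathrm{dom}(I)$. All the queries we construct have head $\bar a$. The query $Q^*$ consists of $I$ and, for each $a\in\mathrm{dom}(I)$, the atoms

$$\mathit{mark}(a,c_1,c_1)\qquad\text{and}\qquad \mathit{edge}(a,c_i,c_j)\quad(1\le i,j\le3,\ i\ne j),$$

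where $c_1,c_2,c_3$ are new variables. The instance $C\cup Q^*$ is a model of $\Sigma$ obtained from $Q^*$ by chase steps.

Say that a query $T$ *covers* a stage $W\supseteq I$ if some homomorphism from $W$ to $\mathrm{sat}(T)$ sends $\bar a$ to the head of $T$. If $T$ covers $W$ and $T'\sqsubseteq T$, then $T'$ covers $W$.

Suppose $u(Q^*)$ covered every stage. By König's lemma, there would be a homomorphism from $C$ to the finite instance $\mathrm{sat}(u(Q^*))$ sending $\bar a$ to the head. That instance maps to $C\cup Q^*$. The composition would send $C$ to a finite subset of itself and fix $\bar a$, which is impossible. So we can fix a stage $W$ that $u(Q^*)$ does not cover.

*Forcing the piece.* For each $v\in\mathrm{dom}(W)\setminus\mathrm{dom}(I)$, do the following.

- Choose $a_v\in\mathrm{dom}(I)$ connected to $v$ in $W$.
- Take a copy $W_v$ of $W$ in which all elements except $v$ are fresh. Let $a'_v$ be the copy of $a_v$.
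- Choose a prime $n_v$, different for different $v$. Take the atoms $\mathit{mark}(a_v',y,y')$ for the arcs $(y,y')$ of a directed cycle on $n_v$ fresh variables.

Let $P$ consist of $W$, all the $W_v$ and these $\mathit{mark}$ atoms. For a graph $G$, let $P_G$ consist of $P$, $Q^*$ and the atoms $\mathit{edge}(a_v',y,y')$ for all $v$ and all edges $yy'$ of $G$. The vertices of $G$ are fresh variables.

Folding each $W_v$ onto $W$ and each cycle onto $c_1$ maps $P$ to $C\cup Q^*$. So $Q^*\sqsubseteq_\Sigma P$. A 3-coloring of $G$ extends this map to $P_G$, so $P_G\equiv_\Sigma Q^*$ when $G$ is 3-colorable.

*Claim. Let $T$ be $P$, or $P_G$ for a graph $G$ that is not 3-colorable. Then every $T'\equiv_\Sigma T$ covers $W$.*

Take head-preserving homomorphisms $h:T\to\mathrm{chase}_\Sigma(T')$ and $g:\mathrm{chase}_\Sigma(T')\to\mathrm{chase}_\Sigma(T)$. The chase creates no $\mathit{mark}$ atoms, so $h(a_v')$ is an element of $T'$. So is $h(a_v)$, which lies in the head.

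The map $gh$ fixes $a_v$, and it also fixes $a_v'$. Indeed, the image of $a_v'$ is the first argument of a $\mathit{mark}$ atom. If it is $a'_{v'}$, then $n_{v'}$ divides $n_v$, so $v'=v$. It can lie in $\mathrm{dom}(I)$ only when $T=P_G$, and then $gh$ would 3-color $G$.

Now measure distances in the adjacency graph, ignoring $\mathit{edge}$ and $\mathit{mark}$ atoms. By Lemma 3.1(b), a shortest path in a chase between two elements of the starting instance contains no null, since a run of nulls is entered and left at equal or adjacent elements. With Lemma 3.1(a), this also shows that the chase preserves distances between such elements.

Let $d$ be the distance from $a_v$ to $v$ in $W$. Each copy of $W$ is attached at a single element, so $a_v$ and $a_v'$ are at distance $2d$ in $T$, and hence in its chase. Homomorphisms do not increase distances. So $h(a_v)$ and $h(a_v')$ are at distance at least $2d$, while $h(v)$ is within distance $d$ of both. Thus $h(v)$ lies on a shortest path between two elements of $T'$, and is not a null. Therefore $h$ sends $W$ into $\mathrm{sat}(T')$, which proves the claim.

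*Conclusion.* If $u$ were monotone, then $u(Q^*)\sqsubseteq u(P)$. Since $u(P)$ covers $W$, so would $u(Q^*)$, a contradiction.

If $G$ is 3-colorable, then $u(P_G)\equiv u(Q^*)$, so $u(P_G)$ does not cover $W$. Otherwise it does, by the claim. As $W$ is fixed, covering can be tested in polynomial time. So one evaluation of $u$ decides 3-colorability. □

Even for a terminating set, an efficient normal form may have to enlarge some queries.

**Proposition 5.1.** *Let $\Sigma=\{p(X)\to s(X)\}$, over a schema that also has a ternary relation $\mathit{edge}$. Every normal form with $|u(Q)|\le|Q|$ for all $Q$ is NP-hard to compute.*

*Proof.* Let $Q^*$ have head $X$ and seven subgoals: $p(X)$ and $\mathit{edge}(X,c_i,c_j)$ for distinct $i,j\in\{1,2,3\}$. Let $Q_G$ add $s(Y)$ and the atoms $\mathit{edge}(Y,y,y')$ for the edges $yy'$ of a graph $G$.

Every equivalent of $Q^*$ needs a $p$ atom and six $\mathit{edge}$ atoms, so $u(Q^*)$ has no $s$ atom. If $G$ is 3-colorable, then $Q_G\equiv_\Sigma Q^*$, and $u(Q_G)$ has no $s$ atom either.

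Conversely, suppose $u(Q_G)$ has no $s$ atom. A map of $Q_G$ to the chase of $u(Q_G)$ must send $Y$ to an element satisfying $p$. The map back to the chase of $Q_G$ sends that element to $X$. The composition 3-colors $G$. □

## 6 Conclusions; Future Work

For fixed frontier-guarded, sticky, weakly sticky and warded sets, one finite query of polynomial size can replace the chase on both sides of every containment test. This supplies the reduction that [CG05] sought for cyclic inclusion dependencies, at the price of an auxiliary schema and cubic growth. For frontier-guarded sets, under the hypothesis of Theorem 5.1, an equivalent query over the original schema can play this role only when the core chase already terminates.

Several questions remain. We do not know whether linear size is possible for ids over an auxiliary schema, or whether the exponent in Section 4 can be made independent of $\Sigma$. We have not treated weakly sticky and warded sets on finite databases. Finally, our maps act on whole queries. An unchase that commutes with view expansion would let rewriting algorithms designed for the constraint-free case run unchanged under dependencies.
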